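# WHAT DO LOCALIZED PRECONDITIONERS OPTIMIZE? EXACT LIMITS AND RATES FOR RANDOM-WALK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random-walk optimizer can save communication by letting each client keep its own AdaGrad accumulator. Known counterexamples show that uncoordinated preconditioners can bias the solution, but they do not say where such a method goes or how fast. We study both questions for the Localized SAM optimizer. For general losses, we derive the equation satisfied by its limits, a spectral criterion for the usual $T^{-1/2}$ rate, and a sharp error floor for exact gradients. For possibly non-convex losses that differ by linear terms, and without the SAM perturbation, we determine the dynamics globally. The method replaces the mean of the clients by a smoothed median, and approaches it by a power law whose exponent we compute. The exponent can be arbitrarily small even when there is no bias. For two equal groups of clients with heterogeneity $\varsigma$ and noise level $\sigma$, the usual rate holds exactly when $\varsigma^2\le3\sigma^2$. Beyond this threshold the rate is $T^{-2\sigma^2/(\sigma^2+\varsigma^2)}$, so larger minibatches make it worse.

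## 1 INTRODUCTION

In random-walk learning, one model travels through a network and is trained by whichever client holds it. With an adaptive optimizer, the preconditioner normally travels too (Sun et al., 2022; Triastcyn et al., 2022). The Localized SAM optimizer (Anonymous, n.d.), whose paper we call the source, sends only the model. Each client accumulates its own squared gradients and keeps the sum between visits. The source reports good results on uniformly split data and argues that the convergence rate is unaffected.

A persistent private accumulator creates a feedback loop. A client that disagrees with the model accumulates large gradients. Its steps shrink, so the model moves further from what that client prefers. Since AdaGrad never forgets, an early imbalance can last a long time. We therefore ask: **which problem does this optimizer solve, and how quickly does the feedback die out?**

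Our contributions are the following.

- For general losses, we identify the possible limits, the worst-case error floor with exact gradients, and a spectral threshold for the $T^{-1/2}$ rate (Theorems 3.1–3.3).
- For losses that differ by linear terms, we prove global convergence without convexity. The target is a smoothed median in which each client is weighted by the *square root* of its visit frequency (Theorem 3.5).
- For the same class, we compute the convergence exponent, with and without noise. Whenever the rate is slower than $T^{-1/2}$, our upper and lower bounds match almost surely (Theorem 3.6).
- We show that the cost is more than bias. Even when the limit is correct, private accumulators can be slower than a shared one by an arbitrary factor in the exponent (Corollary 4.1).

## 2 RELATED WORKS

There are $n$ clients, visited by an irreducible Markov chain with stationary law $\pi$. Client $i$ draws samples $\xi$ from a finitely supported distribution, with expectation $\mathbb E_i$. A minibatch counts as one sample. The intended problem is

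$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\sum_i\pi_i\mathcal L_i(w),\qquad \mathcal L_i(w)=\mathbb E_i\,\ell(w;\xi).\tag{1}$$

For uniform $\pi$, this is the source's objective up to normalization.

It is known that local adaptivity can be inconsistent. Chen, Li & Li (2020) give a federated counterexample. Chen et al. (2021) give a gossip counterexample in which the preconditioners freeze after one step, and they restore convergence by communicating them. The closest analysis is that of Wang et al. (2021). They reset the optimizer state in every round, prove convergence assuming that the local operators contract, and compute the biased limit for quadratics with *fixed* preconditioners. Sun & Tao (2026) express the bias as a covariance between preconditioners and gradients. We instead let the accumulators evolve for the whole run and solve for them. To our knowledge, neither the resulting limit nor the slow rates were known.

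Several of our ideas have precedents. Balles & Hennig (2018) interpret adaptive steps as signs damped by noise. Chen, Chen, Sun, Wu & Hong (2020) connect sign methods on heterogeneous data to medians. The reweighting that appears below is that of Weiszfeld (1937), on the slower of two time scales (Borkar, 1997). Its linearization is the recursion of the elephant random walk (Schütz & Trimper, 2004). We handle Markov noise through the Poisson equation (Benveniste et al., 1990), and our noisy lower bound is in the spirit of Pemantle (1990).

## 3 LIMITS AND RATES OF LOCALIZED PRECONDITIONERS

### 3.1 The Method

Each visit consists of $K$ local steps, and each step uses a fresh independent sample. We index steps by $t=1,2,\dots$, with active client $i_t$ and sample $\xi_t$. For a SAM radius $\rho\ge0$ (Foret et al., 2021), let

$$G(w;\xi)=\nabla\ell\big(w+\rho\nabla\ell(w;\xi)/\|\nabla\ell(w;\xi)\|;\ \xi\big),$$

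with no perturbation at a zero gradient. Put $g_t=G(w_t;\xi_t)$. In coordinate $j$, Algorithm 3 of the source is

$$a_{ij}(t)=\Big(\delta+\sum_{s\le t:\,i_s=i}g_{sj}^2\Big)^{1/2},\qquad w_{t+1,j}=w_{tj}-\eta\,\frac{g_{tj}}{a_{i_tj}(t)}.\tag{2}$$

Our results hold for all fixed $\eta,\delta>0$, $K\ge1$ and initial points. They are almost-sure statements as $T\to\infty$. Implied constants may depend on the instance and on the sample path. Appendix A contains the proofs.

### 3.2 Convergence Analysis for General Losses

Given a point $w^\circ$, write

$$e(\xi)=G(w^\circ;\xi),\qquad c_{ij}=\mathbb E_ie_j,\qquad s_{ij}=(\mathbb E_ie_j^2)^{1/2},\qquad\kappa_{ij}=\sqrt{\pi_i}\,s_{ij}.$$

**Theorem 3.1 (Possible limits).** *Almost surely, if $w_t\to w^\circ$ and every $G(\cdot;\xi)$ is continuous at $w^\circ$, then for every $j$,*

$$\Big|\sum_{i:\,s_{ij}>0}\sqrt{\pi_i}\,\frac{c_{ij}}{s_{ij}}\Big|\le\sum_{i:\,s_{ij}=0}\sqrt{\pi_i}.$$

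Thus client $i$ casts a vote of size at most $\sqrt{\pi_i}$ in each coordinate, however large its gradient is. The next result bounds the damage.

**Theorem 3.2 (Sharp error floor).** *Let $\pi$ be uniform, let $\rho=0$, and let the clients use exact gradients. Suppose that $\mathcal L$ is bounded below, that each $\nabla\mathcal L_i$ is bounded and Lipschitz, and that $\|\nabla\mathcal L_i-\nabla\mathcal L\|\le\varsigma$. Then almost surely*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|\nabla\mathcal L(w_t)\|_1\le\sqrt d\,\varsigma .$$

*For every $d$ and $n=2k+1$, there is such an instance on which the average tends to $\frac k{k+1}\sqrt d\,\varsigma$.*

For rates, fix a point $w^\circ$ near which every $G(\cdot;\xi)$ is $C^2$, and let $H(\xi)$ be the Jacobian there. Suppose that all $s_{ij}>0$ and that $\sum_i\sqrt{\pi_i}c_{ij}/s_{ij}=0$ for all $j$, as Theorem 3.1 requires of a limit. Define

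$$\begin{gathered}D_i=\operatorname{diag}_j(1/\kappa_{ij}),\qquad C_i=\operatorname{diag}_j(\pi_ic_{ij}/\kappa_{ij}^3),\\ A=\sum_i\pi_iD_i\,\mathbb E_iH,\qquad B=\sum_i\pi_iC_i\,\mathbb E_i[\operatorname{diag}(e)H],\\ Q=BA^{-1},\qquad h(i,\xi)=\tfrac12C_i\,e(\xi)^2-QD_i\,e(\xi).\end{gathered}\tag{3}$$

Squares of vectors are coordinatewise. The matrix $A$ describes the dynamics with frozen preconditioners, and $B$ describes the feedback through the accumulators.

**Theorem 3.3 (Spectral threshold).** *Suppose that the eigenvalues of $A$ have positive real parts, and let $\gamma=1-\max\operatorname{Re}\operatorname{spec}Q$.*

*(a) If $\gamma>0$, then almost surely on $\{w_t\to w^\circ\}$, for every $\gamma'<\gamma$,*

$$\frac1T\sum_{t\le T}\|w_t-w^\circ\|^2=O(T^{-1/2}+T^{-2\gamma'}).$$

*(b) Suppose that $Q$ has an eigenvalue with real part above $3/4$, so that $\gamma<1/4$. Let $u$ be a corresponding left eigenvector, and suppose that $u^\top h(i,\xi)$ has positive variance for some client $i$. Then the event that $w_t\to w^\circ$ and the average above is $O(T^{-1/2})$ has probability zero.*

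This theorem allows SAM, but it is conditional on convergence. We next remove that condition for a natural class of losses.

### 3.3 Global Analysis under Linear Heterogeneity

**Assumption 3.4.** We have $\rho=0$ and $\ell(w;\xi)=f(w)-\langle\xi,w\rangle$ with $\xi\in\mathbb R^d$. The gradient $\nabla f$ is Lipschitz, and both $f(w)/\|w\|$ and $\|\nabla f(w)\|$ tend to infinity with $\|w\|$.

The function $f$ need not be convex or separable. One example is logistic regression with weight decay, where clients label a common set of inputs differently. For quadratic $\mathcal L_i$, the source's bounded-heterogeneity assumption already forces the clients to differ by affine terms.

Let $z_i=\mathbb E_i\xi$ and $\sigma_{ij}^2=\operatorname{Var}_i\xi_j$. Stationary points of (1) solve $\nabla f(w)=\bar z$, where $\bar z=\sum_i\pi_iz_i$. Define

$$\Psi(y)=\sum_{i,j}\sqrt{\pi_i}\,\sqrt{(y_j-z_{ij})^2+\sigma_{ij}^2}.$$

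**Theorem 3.5 (Global convergence).** *Under Assumption 3.4, almost surely*

$$\frac1T\sum_{t\le T}\operatorname{dist}\big(\nabla f(w_t),\operatorname{argmin}\Psi\big)^2\to0,\qquad\frac1{\sqrt T}\sum_{i,j}a_{ij}(T)\to\min\Psi .$$

*If $\Psi$ has a unique minimizer, the iterates are bounded.*

In other words, the optimizer minimizes the sum of its own AdaGrad denominators. Without noise, its target is the coordinatewise median of the $z_i$ with weights $\sqrt{\pi_i}$.

When the minimizer $y^\circ$ is unique, put $e(\xi)=y^\circ-\xi$, so that $c_{ij}=y_j^\circ-z_{ij}$ and $s_{ij}^2=c_{ij}^2+\sigma_{ij}^2$. Let

$$\operatorname{Err}(T)=\frac1T\sum_{t\le T}\|\nabla f(w_t)-y^\circ\|^2 .$$

**Theorem 3.6 (Exact exponents).** *Under Assumption 3.4, the following hold almost surely.*

*(a) Noisy gradients. Suppose that all $\sigma_{ij}>0$, so that $y^\circ$ is unique. Let*

$$\gamma_j=\frac{\sum_i\sqrt{\pi_i}\,\sigma_{ij}^2/s_{ij}^3}{\sum_i\sqrt{\pi_i}/s_{ij}}\in(0,1],\qquad\gamma=\min_j\gamma_j .$$

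*If $\gamma\ge1/4$, then $\operatorname{Err}(T)=O(T^{-1/2})$. If $\gamma<1/4$, then $T^{2\gamma}\operatorname{Err}(T)$ converges to a finite limit. This limit is positive provided that, for some $j$ with $\gamma_j=\gamma$, some client's $\xi_j$ takes at least three values.*

*(b) Exact gradients. Suppose that all $\sigma_{ij}=0$ and that $y^\circ$ is unique. Let*

$$b_j=\frac{\sum_{i:\,c_{ij}\ne0}\sqrt{\pi_i}\,\operatorname{sign}c_{ij}}{\sum_{i:\,c_{ij}=0}\sqrt{\pi_i}},\qquad b=\max_j|b_j|<1 .$$

*Then $\operatorname{Err}(T)+1/T=T^{-(1-b^2)+o(1)}$.*

The exponents do not depend on $f$, $\eta$, $\delta$, $K$ or the spectral gap of the walk. The intuition is that $\nabla f(w_t)$ stays close to one Weiszfeld step taken from its own running average. That average moves with weight $1/t$, so $T$ updates amount to only about $\log T$ Weiszfeld steps.

The same proof covers a single transmitted accumulator, by treating the whole network as one client. Table 1 compares the outcomes.

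*Table 1: Behavior under Assumption 3.4. The first row assumes that the pooled samples vary in every coordinate.*

| Accumulator | Target of $\nabla f(w_t)$ | Mean squared distance to the target |
|---|---|---|
| Shared | mean $\bar z$ | $O(T^{-1/2})$ |
| Private, noisy, $\gamma\ge1/4$ | smoothed median | $O(T^{-1/2})$ |
| Private, noisy, $\gamma<1/4$ | smoothed median | $\Theta(T^{-2\gamma})$ |
| Private, exact, $b>0$ | weighted median | $T^{-(1-b^2)+o(1)}$ |

## 4 EXAMPLES

### 4.1 Bias That Survives Every Learning Rate

Take uniform $\pi$, $n=2k+1$ and $\mathcal L_i(w)=\frac12\|w-z_i\|^2$. Let $k+1$ clients have $z_i=0$, and let the other $k$ have $z_i=\lambda\mathbf 1$ with $\lambda>0$. Then $\varsigma=\sqrt d\,\lambda(k+1)/n$ and $y^\circ=0$. By Theorem 3.5, the average of $\|\nabla\mathcal L(w_t)\|_1$ tends to $d\lambda k/n=\frac k{k+1}\sqrt d\,\varsigma$.

Coordinate $j$ never leaves $[\min(w_{1j},-\eta),\max(w_{1j},\lambda+\eta)]$. We can therefore replace the squares by Huber functions with a large threshold, without changing the run or increasing $\varsigma$. This proves the last claim of Theorem 3.2.

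The modified instance satisfies the source's Assumptions 3.1–3.6, and its limiting error is the same for all $\eta\le1$. Hence the $O(\eta)$ limiting bound in the source's Theorem 3.7 does not hold as stated.

### 4.2 Slow Convergence without Bias

**Corollary 4.1.** *Under Assumption 3.4, let $d=1$ and let $\pi$ be uniform. Let half of the clients have $z_i=\varsigma$ and half have $z_i=-\varsigma$. Suppose that each has noise variance $\sigma^2>0$ and at least three sample values. Then almost surely*

$$\frac1T\sum_{t\le T}|\mathcal L'(w_t)|^2=\begin{cases}O(T^{-1/2}),&\varsigma^2\le3\sigma^2,\\ \Theta\big(T^{-2\sigma^2/(\sigma^2+\varsigma^2)}\big),&\varsigma^2>3\sigma^2.\end{cases}$$

*With a shared accumulator, the rate is $O(T^{-1/2})$ in both cases.*

Indeed, $\Psi$ is even, so $y^\circ=\bar z=0$ and $\gamma=\sigma^2/(\sigma^2+\varsigma^2)$. Minibatches of size $N$ lower this exponent to $\sigma^2/(\sigma^2+N\varsigma^2)$.

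SAM can lower it too. Let $f=w^2/2$, and suppose that all samples of a client have the strict sign of its $z_i$. Near $0$ we then have $G(w;\xi)=w-\xi-\rho\operatorname{sign}\xi$. The exponent in Theorem 3.3 becomes $\gamma=\sigma^2/(\sigma^2+(\varsigma+\rho)^2)$.

### 4.3 Mild Heterogeneity

Let $\pi$ be uniform and $\sigma_{ij}=\sigma_j>0$. Suppose that the $z_{ij}$ lie in an interval of length $\lambda_j$, so that $|c_{ij}|\le\lambda_j$. From $\sum_ic_{ij}(1+c_{ij}^2/\sigma_j^2)^{-1/2}=0$ and $1-(1+x)^{-1/2}\le x/2$, and from the formula for $\gamma_j$, we get

$$|y_j^\circ-\bar z_j|\le\frac{\lambda_j^3}{2\sigma_j^2},\qquad\gamma_j\ge\frac{\sigma_j^2}{\sigma_j^2+\lambda_j^2}.$$

When noise dominates heterogeneity, the bias is cubic and the usual rate holds. This is consistent with the source's results on uniformly split data.

## 5 CONCLUSION

Keeping AdaGrad accumulators private changes both the target and the speed of random-walk learning. Under linear heterogeneity, the target is a smoothed median and the speed is set by an explicit exponent. The saving in communication is nearly harmless when clients have equal noise levels that dominate their differences. When heterogeneity dominates, the exponent can be arbitrarily close to zero, even on a one-dimensional quadratic with the correct limit.

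## REFERENCES

Anonymous. Communication-efficient random-walk optimizer for decentralized learning. Manuscript under review, n.d.

L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

V. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. *FODS*, 2020.

X. Chen, B. Karimi, W. Zhao, and P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194, 2021.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

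R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

G. Schütz and S. Trimper. Elephants can always remember: Exact long-range memory effects in a non-Markovian random walk. *Physical Review E*, 2004.

T. Sun, D. Li, and B. Wang. Adaptive random walk gradient descent for decentralized optimization. *ICML*, 2022.

Y. Sun and D. Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.

A. Triastcyn, M. Reisser, and C. Louizos. Decentralized learning with random walks and communication-efficient adaptive optimization. *NeurIPS Workshop on Federated Learning*, 2022.

J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

E. Weiszfeld. Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal*, 1937.

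## A PROOFS

The process $X_t=(i_t,\,t\bmod K,\,\xi_t)$ is a finite irreducible Markov chain. Under its stationary law $\nu$, the client has law $\pi$ and the sample has that client's law. Except in Lemma A.5, we use only that the clients partition the states of this chain. This justifies the first row of Table 1: with a single class, $y^\circ=\bar z$ and $\gamma=1$.

Write $a_{tj}=a_{i_tj}(t)$ and $\Delta_t=w_{t+1}-w_t$, and note that $|\Delta_{tj}|\le\eta$. We use two standard AdaGrad facts:

$$\sum_{t\le T:\,i_t=i}\frac{g_{tj}^2}{a_{tj}^2}\le\log\frac{a_{ij}(T)^2}\delta,\tag{4}$$

$$\frac{g_{tj}^2}{a_{tj}}=2u-\frac{u^2}{a_{tj}},\quad\text{where}\quad 0\le u:=a_{i_tj}(t)-a_{i_tj}(t-1)\le\min\Big(|g_{tj}|,\frac{g_{tj}^2}{a_{tj}}\Big).\tag{5}$$

### A.1 Three Lemmas

**Lemma A.1.** *(i) Almost surely, each state $x$ is visited $\nu(x)|I|+O(\sqrt{|I|\log T})$ times in every interval $I\subset[1,T]$.*

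*(ii) Let $\varphi_t$ be a function on the state space that is determined by $X_1,\dots,X_t$. Then almost surely*

$$\sum_{t\le T}\big(\varphi_t(X_t)-\nu(\varphi_t)\big)=O\Big(1+\Big(\sum_{t\le T}\|\varphi_t\|_\infty^2\Big)^{2/3}+\sum_{t<T}\|\varphi_{t+1}-\varphi_t\|_\infty\Big).$$

*Proof.* Let $P$ be the kernel of $X$, and solve $\psi-P\psi=\mathbf 1_x-\nu(x)$. Then

$$\mathbf 1_x(X_t)-\nu(x)=[\psi(X_{t+1})-P\psi(X_t)]+[\psi(X_t)-\psi(X_{t+1})].$$

The first bracket is a bounded martingale difference. Azuma's inequality, a union bound over intervals and Borel–Cantelli give (i).

For (ii), multiply by $\varphi_t(x)$ and sum over $t$ and $x$. For the first bracket, use the martingale strong law $M_T=O(1+\langle M\rangle_T^{2/3})$. Sum the second bracket by parts. □

Put $\Phi_t=t^{-1/2}\sum_{i,j}a_{ij}(t)$.

**Lemma A.2.** *Let $F$ be bounded below with an $M$-Lipschitz gradient, and suppose that $e_t=g_t-\nabla F(w_t)$ is bounded. Put $\Lambda_{ij}(T)=\sum_{t\le T:\,i_t=i}e_{tj}^2/t$. Then $\sum_{t\le T}\|\Delta_t\|^2=O(\log T)$, and*

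$$2\Phi_T+\sum_{t<T}\frac{\Phi_t}{t+1}\le O(1)+\sum_{i,j}\Big(\Lambda_{ij}(T)\log\frac{a_{ij}(T)^2}\delta\Big)^{1/2}.\tag{6}$$

*Proof.* Bounded steps give $\|g_t\|=O(t)$, so (4) proves the first claim. Normalize $\inf F=0$. By smoothness,

$$F(w_{t+1})\le F(w_t)-\eta\sum_j\frac{g_{tj}^2-e_{tj}g_{tj}}{a_{tj}}+\frac M2\|\Delta_t\|^2.\tag{7}$$

Summing gives $F(w_T)=O(\log T+\sum_{t\le T}\|\Delta_t\|)=O(\sqrt{T\log T})$. Since $\|\nabla F\|^2\le2MF$, we get $\|g_t\|=O(t^{1/3})$.

Multiply (7) by $t^{-1/2}/\eta$, substitute (5), and sum over $t\le T$. The differences of $F$ contribute at most $F(w_1)/\eta$. The last term of (7) and the terms $u^2/a_{tj}\le|g_{tj}|\Delta_{tj}^2/\eta^2$ contribute $O(\sum_tt^{-1/6}\|\Delta_t\|^2)=O(1)$.

Summation by parts, with $2(1-\sqrt{t/(t+1)})\ge1/(t+1)$, shows that the terms $2u$ total at least the left side of (6) minus a constant. Cauchy–Schwarz and (4) bound the terms $e_{tj}g_{tj}/a_{tj}$ by the sum on the right. □

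**Lemma A.3.** *Suppose that each $G(\cdot;\xi)$ is Lipschitz and that $\sum_{t\le T}\|\Delta_t\|^2=O(\log T)$. Let $\hat a_{ij}(T)^2=\pi_i\sum_{t\le T}\mathbb E_i[G_j(w_t;\xi)^2]$, where the expectation is over $\xi$ only. For integers $m$ with $\log^2T\le m\le T$,*

$$a_{ij}(T)=\big(1+O(\sqrt{\log T/m})\big)\,\hat a_{ij}(T)+O(m\sqrt{\log T}).$$

*Proof.* Split $[1,T]$ into intervals with lengths between $m$ and $2m$. Let $\tilde w_t$ be the first iterate in the interval containing $t$. Then $\sum\|w_t-\tilde w_t\|^2\le4m^2\sum\|\Delta_t\|^2$.

By the triangle inequality in $\ell^2$, replacing $w_t$ by $\tilde w_t$ and dropping $\delta$ changes $a_{ij}$ and $\hat a_{ij}$ by $O(m\sqrt{\log T})$. Their squares then consist of the same nonnegative terms, weighted by actual and stationary visit counts respectively. Apply Lemma A.1(i) on each interval. □

### A.2 Limits and the Error Floor

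*Proof of Theorem 3.1.* Let $\Gamma_{ij}(T)=\sum_{t\le T:\,i_t=i}t^{-1/2}g_{tj}/a_{tj}$. Whenever $w_t$ is bounded,

$$\sum_i\Gamma_{ij}(T)=O(1),\qquad\Gamma_{ij}(T)^2\le(\pi_i+o(1))\log T\cdot\log\frac{a_{ij}(T)^2}\delta.\tag{8}$$

The first relation is summation by parts in $\sum t^{-1/2}\Delta_{tj}$. The second is Cauchy–Schwarz with (4).

If $s_{ij}>0$, Lemma A.1(i) gives $a_{ij}(t)/\sqrt t\to\kappa_{ij}$ and then $\Gamma_{ij}(T)/\log T\to\sqrt{\pi_i}c_{ij}/s_{ij}$. For the other clients, $a_{ij}(T)^2=O(T)$ gives $|\Gamma_{ij}(T)|\le(\sqrt{\pi_i}+o(1))\log T$. Now use the first relation. □

*Proof of Theorem 3.2.* Apply Lemma A.2 with $F=\mathcal L$. Here $\sum_j\Lambda_{ij}(T)\le(\varsigma^2/n+o(1))\log T$ and $a_{ij}(T)^2=O(T)$. The right side of (6) is therefore at most $(\sqrt{nd}\,\varsigma+o(1))\log T$, so $\liminf\Phi_T\le\sqrt{nd}\,\varsigma$. Lemma A.3 with $m=\lceil T^{1/3}\rceil$ gives

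$$\Phi_T+o(1)=\frac1{\sqrt n}\sum_{i,j}\Big(\frac1T\sum_{t\le T}\partial_j\mathcal L_i(w_t)^2\Big)^{1/2}\ge\frac{\sqrt n}T\sum_{t\le T}\|\nabla\mathcal L(w_t)\|_1 .$$

Section 4.1 proves sharpness. □

*Proof of Theorem 3.5.* Fix any minimizer $y^\circ$ and let $F=f-\langle y^\circ,\cdot\rangle$. Then $e_t=y^\circ-\xi_t$, and $\Psi^*:=\min\Psi=\sum\kappa_{ij}$.

If $\kappa_{ij}=0$, then $\Lambda_{ij}=0$. Otherwise Lemma A.1(i) gives $\Lambda_{ij}(T)=\kappa_{ij}^2\log T+O(1)$. Dropping indices,

$$\Big(\Lambda\log\frac{a^2}\delta\Big)^{1/2}\le\frac\Lambda{2\kappa}+\frac\kappa2\log\frac{a^2}\delta=\kappa\log T+\kappa\log\frac a{\sqrt T}+O(1)\le\kappa\log T+\frac a{\sqrt T}+O(1).$$

Thus (6) becomes

$$\Phi_T+\sum_{t<T}\frac{\Phi_t-\Psi^*}{t+1}\le O(1).\tag{9}$$

Let $\bar y_j$ and $q_j$ be the empirical mean and variance of $\partial_jf(w_t)$ over $t\le T$. Lemma A.3 with $m=\lceil T^{1/3}\rceil$ gives

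$$\frac{a_{ij}(T)}{\sqrt T}=(1+O(T^{-1/7}))\sqrt{\pi_i}\sqrt{(\bar y_j-z_{ij})^2+\sigma_{ij}^2+q_j}+O(T^{-1/7}).\tag{10}$$

Hence $\Phi_T\ge\Psi^*-O(T^{-1/7})$, and (9) implies $\sum_t(\Phi_t-\Psi^*)_+/t<\infty$.

The sequence $\sqrt t\,\Phi_t$ is nondecreasing. So if $\Phi_T\ge\Psi^*+\epsilon$, then $\Phi_t\ge\Psi^*+\epsilon/2$ on $[T,(1+\epsilon')T]$, with $\epsilon'>0$ independent of $T$. Summability allows this for only finitely many $T$, so $\Phi_T\to\Psi^*$.

The sum of the main terms in (10) is continuous and coercive in $(\bar y,q)$, and strictly increasing in each $q_j$. Therefore $q\to0$ and $\operatorname{dist}(\bar y,\operatorname{argmin}\Psi)\to0$. This proves the first limit.

If $y^\circ$ is unique, (10) also gives $a_{ij}(t)/\sqrt t\to\kappa_{ij}$. So $a_{tj}=O(\sqrt t)$ always, and $a_{tj}\asymp\sqrt t$ whenever $e_{tj}\ne0$. In (7), the term $M\Delta_{tj}^2/2$ is at most $\eta g_{tj}^2/(2a_{tj})$ unless $a_{tj}<M\eta$. The exceptional terms are summable by (4). Using $-g^2/2+eg\le-g^2/4+e^2$, we obtain constants $C,c>0$ with

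$$F(w_{t+1})-F(w_t)\le(C-c\|g_t\|^2)/\sqrt t+\text{(a summable term)}.$$

The first term is negative outside a fixed ball. Steps are bounded and $F$ is coercive, so $w_t$ is bounded. □

### A.3 Exact Gradients

*Proof of Theorem 3.6(b).* Let $r_t=\nabla f(w_t)-y^\circ$ and $R_j(T)=\sum_{t\le T}r_{tj}^2$. Let $I_j=\{i:c_{ij}=0\}$ and $\alpha_j=\sum_{i\in I_j}\sqrt{\pi_i}$. Uniqueness of the median means that $\alpha_j>0$ and $|b_j|<1$. By the preceding proof, $w_t$ is bounded, $R_j(T)=o(T)$, and $a_{ij}(t)/\sqrt t\to\sqrt{\pi_i}|c_{ij}|$.

*Lower bound.* For $i\notin I_j$, we have $\Gamma_{ij}(T)/\log T\to\sqrt{\pi_i}\operatorname{sign}c_{ij}$. For $i\in I_j$, we have $a_{ij}(T)^2\le\delta+R_j(T)$. Thus (8) gives

$$\log(1+R_j(T)/\delta)\ge(b_j^2-o(1))\log T.$$

*Upper bound.* Summing (7) gives $\sum_{t\le T}\sum_jr_{tj}g_{tj}/a_{tj}\le O(\log T)$. We bound this sum from below.

For $i\in I_j$, we have $g_{tj}=r_{tj}$ at visits to $i$. By (5), these visits contribute $2a_{ij}(T)-O(1)$, since $g_t$ is bounded and $\sum_tg_{tj}^2/a_{tj}^3<\infty$. Lemma A.3 with $m=\lceil\log^2T\rceil$ turns this into $(2+o(1))\sqrt{\pi_iR_j(T)}+O(\log^3T)$.

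For $i_t\notin I_j$,

$$\frac{r_{tj}g_{tj}}{a_{tj}}\ge\frac{r_{tj}c_{i_tj}}{a_{tj}}=\frac{r_{tj}}{\sqrt t}\Big(\frac{\operatorname{sign}c_{i_tj}}{\sqrt{\pi_{i_t}}}+o(1)\Big).$$

Apply Lemma A.1(ii) to $\varphi_t(i)=r_{tj}\operatorname{sign}(c_{ij})/\sqrt{\pi_it}$, whose mean is $\alpha_jb_jr_{tj}/\sqrt t$. The error is $O(\log T)$, because $\sum_{t\le T}\|\Delta_t\|/\sqrt t=O(\log T)$ by Cauchy–Schwarz. With $\Theta_T=\sum_j\alpha_j\sqrt{R_j(T)}$, we conclude that for each $\beta\in(b,1)$,

$$(2-o(1))\Theta_T\le O(\log^3T)+\beta\sum_j\alpha_j\sum_{t\le T}\frac{|r_{tj}|}{\sqrt t}.$$

With the convention $0/0=0$,

$$\frac{\beta|r_{tj}|}{\sqrt t}\le\frac{r_{tj}^2}{2\sqrt{R_j(t)}}+\frac{\beta^2\sqrt{R_j(t)}}{2t},\qquad\sum_{t\le T}\frac{r_{tj}^2}{2\sqrt{R_j(t)}}\le\sqrt{R_j(T)}.$$

Hence $(1-o(1))\Theta_T\le O(\log^3T)+\frac{\beta^2}2\sum_{t\le T}\Theta_t/t$. For $\theta\in(\beta^2/2,1)$, this gives

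$$\frac{\Theta_T}{T^\theta}\le o(1)+\Big(\frac{\beta^2}{2\theta}+o(1)\Big)\max_{t\le T}\frac{\Theta_t}{t^\theta}.$$

So $\Theta_T=O(T^\theta)$. Let $\beta\downarrow b$ and $\theta\downarrow b^2/2$. □

### A.4 The Slow Recursion

In this subsection we work either with all coordinates or with a single one. We use the notation (3), with all $\kappa_{ij}>0$, with $A$ invertible, and with $\sum_i\pi_iD_ic_i=0$. The last condition shows that $D_ie$, $C_ie^2$ and $h$ have mean zero under $\nu$.

Put $\omega_{ij}(t)=\sqrt t/a_{ij}(t)$. Let $\varepsilon_t$ be the array with entries $\varepsilon_{ij}(t)=\omega_{ij}(t)-1/\kappa_{ij}$, and let

$$\mathcal E_T=\sqrt T\,\max_{t\le T}\Big(1+t^{-1/2}\sum_{s\le t}\|\varepsilon_s\|^2\Big).$$

Then $\mathcal E_T\ge\sqrt T+\sum_{t\le T}\|\varepsilon_t\|^2$ and $\sum_{t\le T}\mathcal E_t/t\le2\mathcal E_T$. Moreover,

$$\varepsilon_t=O(t^{\theta-1})\quad\Longrightarrow\quad\mathcal E_T=O(\sqrt T+T^{2\theta-1}).\tag{11}$$

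Let $r_t$ be a vector determined by $X_1,\dots,X_t$. Call a sample path *regular* if:

1. $w_t$ and $r_t$ are bounded, $\varepsilon_t\to0$, and $r_{t+1}-r_t=O(t^{-1/2})$;
2. $g_t=e(\xi_t)+H(\xi_t)r_t+O(\|r_t\|^2)$;
3. $\sum_{t\le T}\|r_t\|^2=O(\mathcal E_T)$.

Conditions 1 and 2 imply $\varepsilon_{t+1}-\varepsilon_t=O(1/t)$.

**Lemma A.4.** *There are vectors $J_T$, determined by $X_1,\dots,X_T$ and with $J_0=0$, such that on almost every regular path*

$$J_T=(I+Q/T)J_{T-1}+h(X_T)+O(\mathcal E_T/T),\tag{12}$$

$$T\|\varepsilon_T\|=O\Big(\sqrt{T\log T}+\sum_{t\le T}\|J_{t-1}\|/t+\mathcal E_T\Big),\tag{13}$$

$$\sum_i\pi_i\operatorname{diag}(c_i)\,\varepsilon_i(T)=-J_T/T+O(\mathcal E_T/T+\|\varepsilon_T\|^2).\tag{14}$$

*On such paths, $\varepsilon_t=O(t^{\theta-1})$ for every $\theta\in(1/2,1)$ exceeding $\max\operatorname{Re}\operatorname{spec}Q$.*

*Proof.* Let

$$Y_T=\sum_{t\le T}r_t,\qquad\Xi_T=\sum_{t\le T}D_{i_t}e(\xi_t),\qquad\chi_T=\tfrac12\sum_{t\le T}C_{i_t}e(\xi_t)^2 .$$

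Square condition 2 and apply Lemma A.1(ii) to the cross term. This gives

$$a_i(T)^2=\sum_{t\le T:\,i_t=i}e(\xi_t)^2+2\pi_i\mathbb E_i[\operatorname{diag}(e)H]\,Y_T+O(\mathcal E_T).\tag{15}$$

Taylor expansion gives $\varepsilon_{ij}=-(a_{ij}^2/T-\kappa_{ij}^2)/(2\kappa_{ij}^3)+O(\varepsilon_{ij}^2)$. Since $\sum_iC_i\kappa_i^2=0$, we obtain

$$\sum_i\pi_i\operatorname{diag}(c_i)\varepsilon_i(T)=-(\chi_T+BY_T)/T+O(\mathcal E_T/T+\|\varepsilon_T\|^2).\tag{16}$$

Next, the update (2) reads

$$-\sqrt t\,\Delta_t/\eta=D_{i_t}e+\big[D_{i_t}Hr_t+\operatorname{diag}(\varepsilon_{i_t}(t))\,e\big]+O(\|r_t\|^2+\|\varepsilon_t\|^2),$$

with $e$ and $H$ evaluated at $\xi_t$. The left side sums to $O(\sqrt T)$, by parts. Lemma A.1(ii) replaces the bracket by its mean $Ar_t+\sum_i\pi_i\operatorname{diag}(c_i)\varepsilon_i(t)$, at a total cost of $O(\mathcal E_T)$. Inserting (16) gives

$$AY_T=U_T-\Xi_T+O(\mathcal E_T),\qquad U_T:=\sum_{t\le T}\frac{\chi_{t-1}+BY_{t-1}}t.\tag{17}$$

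The shift from $t$ to $t-1$ costs only $O(\log T)$.

Define $J_T=\chi_T+Q(U_T-\Xi_T)$. By (17), $\chi_T+BY_T=J_T+O(\mathcal E_T)$. Taking the increment of $J_T$ now gives (12), and (16) gives (14). Equation (15) gives $T\|\varepsilon_T\|=O(\sqrt{T\log T}+\|Y_T\|+\mathcal E_T)$, and (17) turns this into (13).

For the last claim, let $\mu_T=1+\max_{t\le T}t^{1-\theta}\|\varepsilon_t\|$. Since $\varepsilon_t\to0$,

$$\sum_{s\le t}\|\varepsilon_s\|^2\le\mu_t\sum_{s\le t}s^{\theta-1}\|\varepsilon_s\|=o(t^\theta)\mu_t ,$$

and so $\mathcal E_T=o(T^\theta)\mu_T$.

Choose $\theta'$ strictly between $\max\operatorname{Re}\operatorname{spec}Q$ and $\theta$. Choose an inner product in which $\langle x,Qx\rangle\le\theta'\|x\|^2$. Then $\|\prod_{s=t+1}^T(I+Q/s)\|=O((T/t)^{\theta'})$.

The sum $\sum_{t\le T}h(X_t)$ is $O(\sqrt{T\log T})$. After subtracting it from $J_T$, recursion (12) has a forcing term of size $o(T^{\theta-1})\mu_T$. Hence $J_T=o(T^\theta)\mu_T$. By (13), $T^{1-\theta}\|\varepsilon_T\|=o(1)\mu_T$, so $\mu_T$ is bounded. □

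Now let $u^\top Q=p\,u^\top$ with $\operatorname{Re}p>1/2$, and put $\Pi_T=\prod_{t\le T}(1+p/t)^{-1}$. Then $T^p\Pi_T$ has a nonzero limit, and (12) gives

$$\Pi_T\,u^\top J_T=\sum_{t\le T}\Pi_t\big(u^\top h(X_t)+O(\mathcal E_t/t)\big).\tag{18}$$

By Lemma A.1(i) and summation by parts, $\sum_t\Pi_tu^\top h(X_t)$ converges. Its tail after $T$ is $O(|\Pi_T|\sqrt{T\log T})$.

**Lemma A.5.** *Suppose that $u^\top h(i,\xi)$ has positive variance for some client $i$. Then the event that the path is regular, $\mathcal E_T=O(\sqrt T)$ and $\Pi_Tu^\top J_T\to0$ has probability zero.*

*Proof.* By (18), this event lies, up to a null set, in the union over integers $N$ of

$$\Omega_N=\Big\{\Big|\Pi_Tu^\top J_T+\sum_{t>T}\Pi_tu^\top h(X_t)\Big|\le NT^{1/2-\operatorname{Re}p}\ \text{ for all }T\Big\}.$$

Let $\mathcal G_T$ be generated by the entire client sequence and the first $T$ samples. Given $\mathcal G_T$, the vector $J_T$ is fixed and the terms of the tail are independent.

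Consider the terms with $T<t\le2T$. Each is $O(T^{-\operatorname{Re}p})$. For large $T$, at least $\pi_iT/2$ of them belong to client $i$. So the real or the imaginary part of their sum has conditional variance at least $cT^{1-2\operatorname{Re}p}$, for a fixed $c>0$. Condition also on the samples after $2T$, and apply the Berry–Esseen theorem to this part. Almost surely,

$$\limsup_T\mathbb P(\Omega_N\mid\mathcal G_T)\le\mathbb P\big(|\mathcal N(0,1)|\le N/\sqrt c\big)<1 .$$

By Lévy's zero–one law, these conditional probabilities tend to the indicator of $\Omega_N$. Hence $\mathbb P(\Omega_N)=0$. □

### A.5 Noisy Gradients

*Proof of Theorem 3.3.* Take $r_t=w_t-w^\circ$ and $R_T=\sum_{t\le T}\|r_t\|^2$. On $\{w_t\to w^\circ\}$, conditions 1 and 2 of regularity hold almost surely.

For condition 3, take $S\succ0$ with $SA+A^\top S=2I$. Let $\varphi_t(i,\xi)=r_t^\top SD_i(e(\xi)+H(\xi)r_t)$, so that $\nu(\varphi_t)=\|r_t\|^2$. Expand the increment of $\frac12r_t^\top Sr_t$, multiply by $\sqrt t/\eta$, and sum by parts. This gives

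$$\sum_{t\le T}\varphi_t(X_t)=O\Big(\sqrt T+\sum_{t\le T}\big(\|r_t\|\|\varepsilon_t\|+\|r_t\|^3\big)\Big).$$

By Lemma A.1(ii), $R_T\le O(\sqrt T+R_T^{2/3}+\sqrt{R_T\mathcal E_T})+o(R_T)$. Thus $R_T=O(\mathcal E_T)$ and the path is regular. Part (a) follows from Lemma A.4 and (11).

For (b), suppose also that $R_T=O(\sqrt T)$. Then $\sum_{t\le T}\|r_t\|=O(T^{3/4})$, so $a_{ij}(T)^2=\kappa_{ij}^2T+O(T^{3/4})$ and $\varepsilon_T=O(T^{-1/4})$. By (11) and (14), $\mathcal E_T=O(\sqrt T)$ and $J_T=O(T^{3/4})$. Since $\operatorname{Re}p>3/4$, we get $\Pi_Tu^\top J_T\to0$. Lemma A.5 completes the proof. □

*Proof of Theorem 3.6(a).* By Theorem 3.5 and (10), $w_t$ is bounded and $\omega_{ij}(t)\to1/\kappa_{ij}$. Hence $\Delta_t=O(t^{-1/2})$. Let $y_t=\nabla f(w_t)$, and define

$$W_{tj}=\frac{\sum_i\pi_i\omega_{ij}(t)z_{ij}}{\sum_i\pi_i\omega_{ij}(t)}=y_j^\circ-\frac{\sum_i\pi_ic_{ij}\varepsilon_{ij}(t)}{\sum_i\pi_i\omega_{ij}(t)}.\tag{19}$$

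The second equality uses $\nabla\Psi(y^\circ)=0$. Both $\omega$ and $W$ have increments $O(1/t)$.

*Step 1: $y_t$ tracks $W_t$.* Put $\varphi_t(i,\xi)=\sum_j(y_{tj}-W_{tj})\,\omega_{ij}(t)\,(y_{tj}-\xi_j)$. Its mean is

$$\nu(\varphi_t)=\sum_j\Big(\sum_i\pi_i\omega_{ij}(t)\Big)(y_{tj}-W_{tj})^2 .$$

The bounded sequence $f(w_t)-\langle W_t,w_t\rangle$ has increments $-\eta t^{-1/2}\varphi_t(X_t)+O(1/t)$. Multiplying by $\sqrt t$ and summing by parts gives $\sum_{t\le T}\varphi_t(X_t)=O(\sqrt T)$. Also $\|\varphi_t\|_\infty=O(\|y_t-W_t\|)$, and $\varphi_t$ has increments $O(t^{-1/2})$. Lemma A.1(ii) therefore gives

$$\sum_{t\le T}\|y_t-W_t\|^2=O(\sqrt T).\tag{20}$$

*Step 2: the coordinates separate.* Fix $j$, and apply Section A.4 to this coordinate alone, with $r_t=y_{tj}-y_j^\circ$ and $H=1$. Write $R_j(T)=\sum_{t\le T}r_t^2$. By (19) and (20), almost every path is regular. Here

$$A=\sum_i\sqrt{\pi_i}/s_{ij},\qquad B=\sum_i\sqrt{\pi_i}\,c_{ij}^2/s_{ij}^3,\qquad Q=p:=1-\gamma_j .$$

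If $p<3/4$, Lemma A.4 and (11) give $R_j(T)=O(\sqrt T)$.

If $p\ge3/4$, take $\theta\in(p,(1+p)/2)$. Then $\mathcal E_T=O(T^{2\theta-1})$ with $2\theta-1<p$, so (18) converges. Thus $J_T/T^p$ tends to a finite limit $Z_j$, and (13) gives $\varepsilon_T=O(T^{p-1})$. By (14) and (19),

$$W_{tj}-y_j^\circ=(Z_j/A+o(1))\,t^{-\gamma_j}.$$

Combine this with (20). If $\gamma_j=1/4$, we get $R_j(T)=O(\sqrt T)$. If $\gamma_j<1/4$, we get

$$T^{2\gamma_j-1}R_j(T)\to\frac{Z_j^2}{A^2(1-2\gamma_j)}.$$

*Step 3: the constant is nonzero.* Suppose that $Z_j=0$ and that $\varepsilon_t=O(t^{\theta-1})$ for some $\theta<(1+p)/2$. The left side of (18) is then minus the tail of the series, so $J_T=O(\sqrt{T\log T}+T^{2\theta-1})$. By (13), we may replace $\theta$ by $\max(3/4,2\theta-1)$. Finitely many repetitions reach $\theta=3/4$, and then $\mathcal E_T=O(\sqrt T)$.

Since $p>0$, the function $h(i,\cdot)$ is a nonconstant polynomial in $\xi_j$ of degree at most two. It cannot be constant on three points. So under the three-value condition, Lemma A.5 gives $\mathbb P(Z_j=0)=0$. Summing $R_j(T)/T$ over $j$ completes the proof. □

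## B FUTURE DIRECTIONS

Our global convergence results require linear heterogeneity and $\rho=0$. For general losses, we do not prove convergence, and in the slow regime Theorem 3.3 rules out the $T^{-1/2}$ rate without proving that the exponent is exactly $2\gamma$. Both questions remain open. All our rates are asymptotic, so it would also be useful to know how the topology of the network affects the time at which they set in.
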